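# Exact Approximation Thresholds for the Expected Margin of Victory Gained by Recommending Links

Claude

*Autonomous unpublished manuscript*

**Abstract:** A political campaign can extend its reach by linking its initial supporters to other users of a social network. Corò, D'Angelo and Velaj gave a $\frac13(1-1/e)\approx0.211$-approximation for choosing such links under the Independent Cascade Model. We determine the approximability of the gain that the links produce in the expected margin of victory, measured against the opponent who is strongest in each outcome of the cascade. Let $q=1-1/e$. For every nonconstant scoring rule with integer scores given in unary, the threshold is $(2q+q^2)/3\approx0.555$ with three candidates and $(3q+q^3)/4\approx0.537$ with four or more. A randomized polynomial-time algorithm comes within any fixed $\epsilon$ of these ratios, up to an inverse-polynomial additive error, and any larger constant ratio is NP-hard. If the objective also counts the effect that the supporters have without new links, the algorithm keeps its guarantee, and the ratio $0.591$ is NP-hard with three or more candidates. For destructive control with three or more candidates, the threshold is $(e-1)/(e+1)\approx0.462$ for both objectives.

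**Keywords:** computational social choice; election control; link recommendation; approximation algorithms; hardness of approximation

## 1. Introduction

A campaign in a social network starts from a group of supporters, whose message spreads along the existing connections. The campaign can also recommend a few new connections that leave these supporters. Corò et al. [1] asked how to choose these links in order to maximize the margin of victory of a target candidate. They showed that greedily increasing the score of the candidate gives a $\frac13(1-1/e)$-approximation.

With two candidates, the margin is determined by the score, and the best possible ratio is $1-1/e$. With more candidates, it matters from whom the votes are taken. When several opponents are tied, the highest of their scores falls only if all of them lose votes in the same outcome of the cascade. Links can therefore be complementary, and the objective is not submodular.

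In this work, we find the exact cost of this complementarity for the gain produced by the links. The lower bound uses a feature of link recommendation: the supporters start a random cascade even if no link is added. This cascade decides which voters remain to be persuaded, and we use it to present the manipulator with several independent coverage tests at once.

### 1.1. Original Contribution

We study the expected increase in the margin caused by the whole campaign, MOV, and the part of it that is due to the new links, GAIN. The table lists our results for $m$ candidates, where $q=1-1/e$.

| Control | Objective | Candidates | Achievable ratio | NP-hard above |
|---|---|---|---|---|
| Constructive | GAIN | $m=3$ | $(2q+q^2)/3\approx0.555$ | the same value |
| Constructive | GAIN | $m\ge4$ | $(3q+q^3)/4\approx0.537$ | the same value |
| Constructive | MOV | $m\ge3$ | as for GAIN | $0.5902\ldots$ |
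| Destructive | GAIN, MOV | $m\ge3$ | $(e-1)/(e+1)\approx0.462$ | the same value |

The algorithms are randomized. They lose any fixed $\epsilon>0$ in the ratio, and have an inverse-polynomial additive error. They accept any nonconstant scoring rule with integer scores given in unary, and the lower bounds hold for each fixed such rule. This includes the Borda rule, whose study was proposed in [1]. The algorithms and the destructive lower bound also apply to the seed selection problem of Wilder and Vorobeychik [2].

## 2. Related Work

Wilder and Vorobeychik [2] introduced election control by seed selection under the Independent Cascade Model. They obtained the ratios $\frac13(1-1/e)$ for constructive and $\frac12(1-1/e)$ for destructive control, and observed that ratios above $1-1/e$ are NP-hard. Corò et al. [3] obtained the same two ratios for scoring rules in a linear threshold model. Abouei Mehrizi et al. [4] isolated the reduction from margins to scores that is used in [1]. To our knowledge, no better ratio and no hardness bound below $1-1/e$ has been published for the problems that we study.

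D'Angelo et al. [5] studied links that leave the seeds, with influence as the objective. Castiglioni et al. [6] studied edge addition with the objective that we call GAIN. They ruled out constant-factor approximations when the new edges may join arbitrary nodes.

Our algorithm builds on several known ideas. We use Wolsey's inequalities for submodular cover [7], with one copy for each coverage level, as in disjunctive programming [8]. We analyze the rounding with the exponential clocks of Calinescu et al. [9]. Using these clocks to find violated Wolsey inequalities is an idea of Gupta and Levin [10]. The new steps are a guarantee for all truncations of each opponent's loss at once, its conversion into sharp bounds on the margin, and the matching constructions.

## 3. Preliminaries

### 3.1. The Independent Cascade Model

A social network is a directed graph $G=(V,E,p)$ with $n$ nodes and rational probabilities $p:V\times V\to[0,1]$. A set $A_0$ of *seeds* is initially active. Each newly active node $v$ gets one independent attempt, with success probability $p_{vw}$, to activate each out-neighbor $w$. Equivalently, each edge is independently *live* with its probability, and the final active nodes are those reachable from $A_0$ along live edges [11].

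### 3.2. Tools

We write $t^+=\max\{t,0\}$ and $g(a\mid T)=g(T\cup\{a\})-g(T)$. A monotone set function $g$ is *submodular* if $g(a\mid T)$ is nonincreasing in $T$.

Harris's inequality [12] states that, for increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities. Convex quadratic programs with rational data can be solved exactly in polynomial time [13]. Our reductions start from the following result.

**Theorem 1** (Feige [14], Theorem 5.3 and its proof). *Fix $q'\in(q,1)$. Given a universe $U$, a family of subsets of $U$, and an integer $k$, it is NP-hard to distinguish the case in which $k$ sets cover $U$ from the case in which every $k$ sets cover at most $q'|U|$ elements.*

## 4. Problem Statement

There are $m\ge2$ candidates: the target $c_*$ and a set $O$ of opponents. Each node is a voter who ranks all candidates. Position $b$ in a list earns $\alpha_b$ points, where the integers $\alpha_1\ge\dots\ge\alpha_m\ge0$ are given in unary and $\alpha_1>\alpha_m$. Plurality is the rule $(1,0,\dots,0)$. Every score is at most $K=n\alpha_1$. In constructive control, an active voter swaps $c_*$ with the candidate just above it, if there is one.

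The manipulator chooses a set $S$ of at most $B$ *links* from $L=(A_0\times V)\setminus E$. Let $X$ contain each pair of $E\cup L$ independently with its probability. Let $R_X(S)$ be the set of nodes reachable from $A_0$ in $X\cap(E\cup S)$, and let $F_X(c,S)$ be the score of $c$ when these nodes are active. The margin is
$$\mu_X(S)=F_X(c_*,S)-\max_{c\in O}F_X(c,S).$$
If $\mu_0$ is the margin when no voter is active, the two objectives are
$$\mathrm{MOV}(S)=\mathbb E[\mu_X(S)]-\mu_0,\qquad \mathrm{GAIN}(S)=\mathrm{MOV}(S)-\mathrm{MOV}(\emptyset).$$

As in [2,3,6], we take the expectation of the margin. The text of [1] refers to the definition of [2], while its formulas are written with expected scores. All our statements concern the expectation of the margin.

As an example, take plurality with a seed who ranks $c_*$ first, two voters with lists $(c_1,c_*,c_2)$ and $(c_2,c_*,c_1)$, and no edges. A link of probability one to either voter has gain $1$, while the two links together have gain $3$. If both links have probability $1/2$, their joint gain is $5/4$. A comparison of expected scores would give $3/2$.

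We use two definitions, in which OPT is the optimal value.

- An objective is *$\rho$-approximable* if, for every fixed $\epsilon>0$, there is a randomized algorithm that, given an instance and $\zeta\in(0,1)$, runs in time polynomial in the instance size and $1/\zeta$, and returns a feasible set of expected value at least $(\rho-\epsilon)\mathrm{OPT}-\zeta$.
- It is *$\rho$-hard* if, for every fixed $\epsilon>0$, given an instance and a number $\chi\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\ge\chi$ from $\mathrm{OPT}\le(\rho+\epsilon)\chi$.

A $\rho$-hard objective is not $\rho'$-approximable for any $\rho'>\rho$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, since $\chi\ge1$, we could take $\zeta$ to be a small constant and separate the two cases by estimating the expected value of the output through simulation.

## 5. Approximation Result

In this section, we define a relaxation and show how to round it. The constants involved are
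$$\gamma_r=\frac{rq+q^r}{r+1},\qquad \rho_m=\min_{1\le r\le m-1}\gamma_r .$$
For $r=1,\dots,5$, the difference $q-\gamma_r=(q-q^r)/(r+1)$ is, to four decimals, $0$, $0.0775$, $0.0949$, $0.0945$, $0.0885$. For $r\ge6$ it is less than $q/7<0.091$. Hence
$$\rho_2=q,\qquad \rho_3=\frac{2q+q^2}{3},\qquad \rho_m=\frac{3q+q^3}{4}\quad(m\ge4).$$

### 5.1. The Relaxation

A *scenario* assigns to each opponent $c$ an integer $d_c\in\{0,\dots,K\}$ and a monotone submodular function $g_c:2^L\to\mathbb Z$ with $g_c(\emptyset)=0$, such that $\min_cd_c=0$ and $\sum_cg_c(L)\le K$. Its value is
$$\varphi(S)=\sum_{c\in O}g_c(S)+\min_{c\in O}\bigl(g_c(S)+d_c\bigr).$$

**Lemma 1.** *For every $X$, the function $\mu_X(S)-\mu_X(\emptyset)$ is the value of a scenario.*

**Proof.** Let $g_c(S)=F_X(c,\emptyset)-F_X(c,S)$ and $d_c=\max_{c'\in O}F_X(c',\emptyset)-F_X(c,\emptyset)$. Since every link leaves a seed,
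$$R_X(S)=R_X(\emptyset)\cup\bigcup_{a\in S}R_X(\{a\}).$$
The activation of a voter takes a fixed nonnegative number of points from $c$. Thus $g_c$ is a weighted coverage function, and so it is monotone and submodular. The target gains $\sum_cg_c(S)\le K$ points, and the highest score of an opponent falls by $\min_c(g_c(S)+d_c)$. □

With $g=\sum_cg_c$, every scenario satisfies
$$g(S)\le\varphi(S)\le2K,\qquad \varphi(T)-\varphi(S)\le2\bigl(g(T)-g(S)\bigr)\quad\text{for }S\subseteq T. \tag{1}$$
For $t\ge1$, let $O_t=\{c\in O:d_c<t\}$, which is nonempty. For all integers $k_c\in\{0,\dots,K\}$,
$$\sum_ck_c+\min_c(k_c+d_c)=\sum_{t=1}^{2K}\Bigl(\sum_{c\in O_t}\mathbf 1[k_c\ge t-d_c]+\prod_{c\in O_t}\mathbf 1[k_c\ge t-d_c]\Bigr). \tag{2}$$
Indeed, the indicators of $c$ add up to $k_c$, and the product equals one exactly when the minimum is at least $t$.

Fix $N$ scenarios, indexed by $j$. Let $\Phi=\sum_j\varphi_j$ and $\Phi^*=\max_{|S|\le B}\Phi(S)$. We write $i=(j,c)$ for a pair formed by a scenario and an opponent.

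The relaxation has variables $x_a,\lambda_{is},y_{isa}\in[0,1]$, for links $a\in L$ and levels $s\in\{1,\dots,K\}$. In an integral solution, $x_a$ indicates that $a\in S$, $\lambda_{is}$ indicates that $g_i(S)=s$, and $y_{isa}=\lambda_{is}x_a$. The constraints are
$$\sum_ax_a\le B,\qquad\sum_s\lambda_{is}\le1,\qquad\sum_sy_{isa}\le x_a, \tag{3}$$
$$\sum_ay_{isa}\min\Bigl\{1,\frac{g_i(a\mid T)}{s-g_i(T)}\Bigr\}\ge\lambda_{is}\qquad\text{for all }T\subseteq L\text{ with }g_i(T)<s. \tag{4}$$
For $\ell\ge1$, define
$$z_{i\ell}=\sum_{s\ge\ell}\lambda_{is},\qquad u_{i\ell}=1-e^{-z_{i\ell}}.$$
Both sequences lie in $[0,1]$, are nonincreasing in $\ell$, and vanish for $\ell>K$. The objective is $\Lambda=\sum_j\Lambda_j$, where, omitting $j$ on the right,
$$\Lambda_j=\sum_{t=1}^{2K}\Bigl(\sum_{c\in O_t}z_{c,t-d_c}+\min_{c\in O_t}z_{c,t-d_c}\Bigr).$$
It is concave and piecewise linear.

**Lemma 2.** *Some point satisfies (3), (4), and $\Lambda=\Phi^*$.*

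**Proof.** Take the integral solution given by an optimal set $S$. It satisfies (3), and $\Lambda=\Phi(S)$ by (2). Constraint (4) is nontrivial only for $s=g_i(S)$. In that case, monotonicity and submodularity give $\sum_{a\in S}g_i(a\mid T)\ge s-g_i(T)$. This remains true when each term is truncated at $s-g_i(T)$. □

### 5.2. Rounding

For a vector $w\ge0$ indexed by $L$, let $\mathcal P(w)$ be the random set that contains each link $a$ independently with probability $1-e^{-w_a}$. For every set function $\psi$, conditioning on the other links shows that
$$\frac{\partial}{\partial w_a}\mathbb E[\psi(\mathcal P(w))]=\mathbb E[\psi(a\mid\mathcal P(w))]. \tag{5}$$

We round $x$ to $\mathcal P(x)$. The analysis needs (4) only on average over certain random sets. Let $\mathrm{viol}_{is}(T)\in[0,1]$ be the amount by which (4) is violated, with value zero if it holds or if $g_i(T)\ge s$. Writing $y_{is}$ for the vector $(y_{isa})_a$, let
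$$T_{is}(\theta)=\mathcal P(y_{i1}+\dots+y_{i,s-1}+\theta y_{is}),\qquad\theta\in[0,1].$$
A point is *$\eta$-good* if it satisfies (3) and, for all $i$ and $s$,
$$\int_0^1\mathbb E\bigl[\mathrm{viol}_{is}(T_{is}(\theta))\bigr]\,d\theta\le\eta .$$

**Lemma 3.** *At an $\eta$-good point, for every $i$ and every integer $\tau\ge0$,*
$$\mathbb E\bigl[\min\{g_i(\mathcal P(x)),\tau\}\bigr]\ge\sum_{\ell=1}^{\tau}u_{i\ell}-K^2\eta .$$

**Proof.** We omit $i$. The case $\tau=0$ is trivial and neither side changes beyond $\tau=K$, so let $1\le\tau\le K$. We process the levels in increasing order.

Fix $s$, let $h=\min\{s,\tau\}$, and let $f_s(\theta)=\mathbb E[(h-g(T_s(\theta)))^+]$. Since $h\le s$, every $T$ with $g(T)<h$ satisfies
$$\sum_ay_{sa}\min\{g(a\mid T),\,h-g(T)\}\ge\bigl(h-g(T)\bigr)\bigl(\lambda_s-\mathrm{viol}_s(T)\bigr).$$
By (5), it follows that
$$f_s'(\theta)\le-\lambda_sf_s(\theta)+K\,\mathbb E[\mathrm{viol}_s(T_s(\theta))].$$
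Multiplying by $e^{\lambda_s(\theta-1)}\le 1$ and integrating gives $f_s(1)\le e^{-\lambda_s}f_s(0)+K\eta$.

The set $T_1(0)$ is empty, and $T_s(0)$ is distributed as $T_{s-1}(1)$ for $s>1$. From level $s-1$ to level $s$, the value $h$ grows by $\mathbf 1[s\le\tau]$. With $f_0(1)=0$, we get
$$f_s(1)\le e^{-\lambda_s}\bigl(f_{s-1}(1)+\mathbf 1[s\le\tau]\bigr)+K\eta .$$
Unrolling the recurrence yields $f_K(1)\le\sum_{\ell=1}^\tau e^{-z_\ell}+K^2\eta$. Finally, $x\ge\sum_sy_s$ and $g$ is monotone, so $\mathbb E[(\tau-g(\mathcal P(x)))^+]\le f_K(1)$. Subtracting from $\tau$ proves the lemma. □

The next inequality determines the ratio.

**Lemma 4.** *Let $z_1,\dots,z_r\in[0,1]$ and $u_c=1-e^{-z_c}$. Then*
$$\sum_cu_c+\prod_cu_c\ge\gamma_r\Bigl(\sum_cz_c+\min_cz_c\Bigr).$$

**Proof.** Let $\kappa=1-2/e>0.264$. We first show that
$$1-e^{-z}\ge qz+\kappa z(1-z)\qquad\text{for }z\in[0,1]. \tag{6}$$
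The difference $\psi$ of the two sides satisfies $\psi(0)=\psi(1)=\psi'(1)=0$. Its second derivative $2\kappa-e^{-z}$ changes sign once, from negative to positive. On the convex part, $\psi$ lies above its tangent at $1$ and is nonnegative. On the concave part, it is nonnegative because it is so at both endpoints.

Assume that $z_1=\min_cz_c$, and let $H=\sum_cz_c(1-z_c)$. We claim that
$$q^r\Bigl(z_1-\prod_cz_c\Bigr)\le\kappa H. \tag{7}$$
For $r=1$, the left side is zero. For $r=2$, the product $z_1(1-z_2)$ is at most each of the two terms of $H$, and $q^2/2<\kappa$. For $r\ge3$, we have
$$z_1-\prod_cz_c\le z_1\sum_{c\ge2}(1-z_c)\le H,$$
and $q^r\le q^3<0.253<\kappa$.

By (6) and (7),
$$\sum_cu_c+\prod_cu_c\ge q\sum_cz_c+\kappa H+q^r\prod_cz_c\ge q\sum_cz_c+q^rz_1 .$$
The lemma follows because $(q-\gamma_r)\sum_cz_c\ge r(q-\gamma_r)z_1=(\gamma_r-q^r)z_1$. □

We now combine the two lemmas.

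**Theorem 2.** *At an $\eta$-good point, every scenario $j$ satisfies*
$$\mathbb E[\varphi_j(\mathcal P(x))]\ge\rho_m\Lambda_j-2mK^2\eta .$$

**Proof.** We omit $j$. Let the variables $G_c$ be independent, with $G_c$ distributed as $g_c(\mathcal P(x))$. The events $g_c(\mathcal P(x))+d_c\ge t$ are increasing. Applying Harris's inequality and summing over $t\ge1$ gives
$$\mathbb E[\varphi(\mathcal P(x))]\ge\mathbb E\Bigl[\sum_cG_c+\min_c(G_c+d_c)\Bigr].$$

Let the $Y_c$ be further independent variables in $\{0,\dots,K\}$ with $\Pr[Y_c\ge\ell]=u_{c\ell}$ for $\ell\ge1$. Lemma 3 states that
$$\mathbb E[\min\{G_c,\tau\}]\ge\mathbb E[\min\{Y_c,\tau\}]-K^2\eta$$
for every integer $\tau\ge0$, and hence also for $\tau=\infty$.

We replace $G_c$ by $Y_c$, one opponent at a time. Condition on the variables of the other opponents, and let $H$ be the minimum of their terms, with $H=\infty$ if there are none. Then
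$$\min\{G_c+d_c,H\}=\min\{d_c,H\}+\min\{G_c,(H-d_c)^+\}.$$
Thus one replacement increases the expected minimum by at most $K^2\eta$, and the same holds for the expected sum. After all replacements, (2) and independence give
$$\mathbb E[\varphi(\mathcal P(x))]\ge\sum_{t=1}^{2K}\Bigl(\sum_{c\in O_t}u_{c,t-d_c}+\prod_{c\in O_t}u_{c,t-d_c}\Bigr)-2mK^2\eta .$$
It remains to apply Lemma 4 for each $t$, with $r=|O_t|\le m-1$. □

## 6. Achieving Polynomial Running Time

There are exponentially many constraints (4). Algorithm 1 adds only those whose violation it observes by sampling, following the approach of [10].

**Algorithm 1:** GOODPOINT

*Input:* $N$ scenarios; budget $B$; accuracy $\eta$; sample size $J$.

1. Set $\chi:=2KN$ and $\mathcal F:=\emptyset$.
2. Let $\mathcal Q$ be the set of points that satisfy (3), the inequalities in $\mathcal F$, and $\Lambda\ge\chi$. If $\mathcal Q$ is empty, decrease $\chi$ by one and repeat this step.
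3. Compute the point $w=(x,\lambda,y)$ of minimum Euclidean norm in $\mathcal Q$.
4. For each $i$ and $s$, draw $J$ independent sets $T_{is}(\theta)$, each with a fresh uniform $\theta\in[0,1]$.
5. If a sampled set has $\mathrm{viol}_{is}(T)>\eta/2$, add its inequality (4) to $\mathcal F$ and go to Step 2. Otherwise, return $w$.

**Lemma 5.** *Let $\eta,\delta\in(0,1)$. For a suitable $J$, Algorithm 1 uses time and evaluations of the $g_i$ polynomial in $N,m,K,|L|,1/\eta,\log(1/\delta)$. Its output satisfies $\Lambda\ge\Phi^*$, and is $\eta$-good with probability at least $1-\delta$.*

**Proof.** The number $\Phi^*$ is an integer in $[0,2KN]$. By Lemma 2, $\chi$ never falls below it. With one auxiliary variable for each minimum in $\Lambda$, not counted in the norm, Steps 2 and 3 are a linear and a convex quadratic program. Their coefficients are ratios of polynomially bounded integers, since we may assume $B\le|L|$.

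Let $w$ and $w'$ be consecutive points computed with the same $\chi$. The point $w'$ lies in the convex set whose minimum-norm point is $w$, so
$$\|w'\|^2\ge\|w\|^2+\|w'-w\|^2.$$
The added inequality has at most $|L|+1$ nonzero coefficients, all in $[-1,1]$. It holds at $w'$ and fails by more than $\eta/2$ at $w$. Hence $\|w'-w\|^2\ge\eta^2/(4|L|+4)$. If $\nu$ is the number of variables, all squared norms are at most $\nu$. Step 2 is therefore executed at most
$$I=(2KN+1)\bigl(4\nu(|L|+1)/\eta^2+2\bigr)$$
times.

If $w$ is not $\eta$-good, then for some $i$ and $s$ a sample has violation above $\eta/2$ with probability at least $\eta/2$. With $J=\lceil(2/\eta)\ln(I/\delta)\rceil$, such a point passes Step 5 with probability at most $\delta/I$. A union bound completes the proof. □

**Theorem 3.** *In constructive control, GAIN and MOV are $\rho_m$-approximable. The number of candidates and the scoring rule may be part of the input.*

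**Proof.** We may assume $\epsilon<\rho_m$. Set $\xi=\zeta/5$, $\eta=\xi/(2mK^2)$, and $\delta=\xi/(4K)$. Sample $N=O(K^2(|L|+\log(1/\delta))/\xi^2)$ copies of $X$ and form their scenarios. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\Phi(S)/N-\mathrm{GAIN}(S)|\le\xi\qquad\text{for all }S\subseteq L. \tag{8}$$

If $B<4/\epsilon^2$, maximize $\Phi$ by enumeration. Otherwise, run Algorithm 1 and draw $T=\mathcal P(x)$. Return $S=T$ if $|T|\le B$, and a uniformly random $B$-element subset $S$ of $T$ if $|T|>B$.

To bound the loss in the last step, fix $T$ with $|T|>B$ and let $\Gamma=\sum_ig_i$. Along a random ordering of $T$, the expected marginal values of the submodular function $\Gamma$ are nonincreasing. Thus $\Gamma(T)\le(|T|/B)\,\mathbb E[\Gamma(S)]$. By (1), we have $\Gamma(S)\le\Phi^*$ and
$$\Phi(T)-\mathbb E[\Phi(S)]\le2\bigl(\Gamma(T)-\mathbb E[\Gamma(S)]\bigr)\le2\Phi^*\,\frac{|T|-B}{B}.$$
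The mean and the variance of $|T|$ are at most $B$, so $\mathbb E[(|T|-B)^+]\le\sqrt B$. The expected loss is at most $2\Phi^*/\sqrt B\le\epsilon\Phi^*$.

If the point is $\eta$-good, Theorem 2 gives $\mathbb E[\Phi(S)]\ge(\rho_m-\epsilon)\Phi^*-N\xi$. This bound also holds after enumeration. Together with (8), it gives
$$\mathbb E[\mathrm{GAIN}(S)]\ge(\rho_m-\epsilon)\mathrm{OPT}-3\xi .$$
The two failure events cost at most $2\delta\cdot2K=\xi$. Making the random choices with polynomially many bits changes the output distribution by at most $\xi/(2K)$ in total variation, which costs at most another $\xi$.

The claim for MOV follows by adding the constant $\mathrm{MOV}(\emptyset)\ge0$. □

The proof uses only the properties of a scenario. In the seed selection problem of [2], take $L=V$ and let $R_X(S)$ be the set reachable from $S$ along live edges. Lemma 1 still holds, which gives the following.

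**Corollary 1.** *Constructive MOV maximization by selecting at most $B$ seeds is $\rho_m$-approximable under the Independent Cascade Model.*

## 7. Hardness of Approximation

In this section, $m$ and the scoring rule are fixed. Choose a position $b$ with $\Delta=\alpha_b-\alpha_{b+1}\ge1$. A voter of *type $i$* ranks opponent $c_i$ in position $b$ and $c_*$ in position $b+1$. Its activation moves $\Delta$ points from $c_i$ to $c_*$. A *neutral* voter ranks $c_*$ first.

Every reduction starts from an instance of Theorem 1. It has budget $B=k$, one neutral seed $v_0$, and a neutral *set node* for each set of the family. The links from $v_0$ to the set nodes have probability one. All pairs whose probability is not specified have probability zero. A solution thus selects at most $k$ sets, and we write $\beta$ for the fraction of $U$ that they cover.

We first show how to set the initial scores.

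**Lemma 6.** *Let $1\le r\le m-1$. We can add polynomially many isolated voters to an instance so that:*

1. *$c_1,\dots,c_r$ are tied when no voter is active;*
2. *every other opponent scores less than $c_1$, whichever original voters are active.*

*For $r=2$, we can replace the tie by a lead of $\Delta D$ for $c_1$ over $c_2$, where the integer $D\ge0$ is given in unary.*

**Proof.** For each original voter, add $r-1$ voters whose lists arise by cyclically permuting the names $c_1,\dots,c_r$. This creates the tie. To create the lead, add $D$ voters who rank $c_1$ and $c_2$ in positions $b$ and $b+1$. Let $n'$ be the number of voters so far.

A *block* has one voter for each list that places $c_1,\dots,c_r$ in the first $r$ positions. It gives these candidates equal scores. It gives every other candidate at least one point less, because the average of $\alpha_1,\dots,\alpha_r$ exceeds that of $\alpha_{r+1},\dots,\alpha_m$. Adding $n'\alpha_1+1$ blocks completes the construction. □

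In the next reduction, the cascade of the seed persuades almost everyone it can reach. When it misses someone, it usually misses exactly one group of voters for each of $r$ tied opponents. These groups correspond to $r$ independent random elements of $U$.

**Theorem 4.** *For every fixed $m\ge2$ and nonconstant scoring rule, constructive GAIN is $\rho_m$-hard, even with one seed and an acyclic network.*

**Proof.** Choose $r\le m-1$ with $\gamma_r=\rho_m$, and let $W$ be a large integer constant. For every tuple $\boldsymbol\omega=(\omega_1,\dots,\omega_r)\in U^r$, create a neutral *gate* and $r$ groups of $W$ voters. The voters of group $(\boldsymbol\omega,i)$ have type $i$. Add the following edges:

- from $v_0$ to each gate, with probability $1-1/(W|U|^r)$;
- from the gate of $\boldsymbol\omega$ to all voters in its $r$ groups, with probability one;
- from a set node to all voters of group $(\boldsymbol\omega,i)$ whenever the set contains $\omega_i$, with probability one.

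Finally, apply Lemma 6. The instance has polynomial size.

Let $Z$ be the random set of tuples whose gate is not activated. Without links, every tuple outside $Z$ takes $\Delta W$ points from each of $c_1,\dots,c_r$. These opponents therefore remain tied, and ahead of all other opponents, in every outcome.

Fix a solution $S$. For $1\le i\le r$, let $n_i$ be the number of tuples in $Z$ whose $i$th element is covered. The links take a further $\Delta Wn_i$ points from $c_i$, so
$$\mu_X(S)-\mu_X(\emptyset)=\Delta W\Bigl(\sum_{i=1}^rn_i+\min_{1\le i\le r}n_i\Bigr).$$
Let $n_0$ be the number of tuples in $Z$ with all their elements covered. The minimum is at least $n_0$, equals $n_0$ if $|Z|\le1$, and never exceeds $|Z|$. Hence
$$n_0\le\min_{1\le i\le r}n_i\le n_0+|Z|(|Z|-1).$$
Each tuple belongs to $Z$ independently with probability $1/(W|U|^r)$. Therefore
$$\mathbb E[n_i]=\frac{\beta}{W}\quad(1\le i\le r),\qquad\mathbb E[n_0]=\frac{\beta^r}{W},\qquad\mathbb E\bigl[|Z|(|Z|-1)\bigr]\le\frac1{W^2},$$
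and
$$\Delta(r\beta+\beta^r)\le\mathrm{GAIN}(S)\le\Delta(r\beta+\beta^r+1/W).$$

In the first case of Theorem 1, $\mathrm{OPT}\ge\Delta(r+1)\ge1$. In the second, $\mathrm{OPT}\le\Delta(rq'+(q')^r+1/W)$. The ratio tends to $\gamma_r$ as $q'\to q$ and $W\to\infty$. □

**Corollary 2.** *Fix $m$ and a nonconstant scoring rule. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the largest $\rho$ for which constructive GAIN is $\rho$-approximable is $\rho_m$.*

In the construction above, $\mathrm{MOV}(\emptyset)$ is large, so it gives no useful bound for MOV. A different construction shows that MOV is also strictly harder than score maximization.

**Theorem 5.** *For every fixed $m\ge3$ and nonconstant scoring rule, constructive MOV is $\hat\rho$-hard, where*
$$\hat\rho=q\cdot\frac{8/3-e^{-2q/3}}{8/3-e^{-2/3}}=0.5902\ldots$$

**Proof.** Let $M=|U|$. By replicating all elements equally, we may assume that $M$ exceeds any given constant. For each element, create a voter of type 1, with an edge of probability one from every set node whose set contains the element. Give this voter an edge of probability $2/(3M)$ to its own neutral gate. Give the gate edges of probability one to its own $M$ voters of type 2. Apply Lemma 6 with $r=2$.

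The number $Y$ of active gates is binomial with parameters $\beta M$ and $2/(3M)$. Opponent $c_1$ loses $\Delta\beta M$ points, and $c_2$ loses $\Delta MY$ points. Since $\beta\le1$, the smaller loss is $\Delta\beta M\cdot\mathbf 1[Y\ge1]$. Thus
$$\mathrm{MOV}(S)=\Delta M\beta\Bigl(\frac83-\Bigl(1-\frac2{3M}\Bigr)^{\beta M}\Bigr).$$
This expression is increasing in $\beta$ and is at least one at $\beta=1$. The ratio of its values at $\beta=q'$ and $\beta=1$ tends to $\hat\rho$ as $q'\to q$ and $M\to\infty$. □

## 8. Destructive Control

In destructive control, an active voter swaps $c_*$ with the candidate just below it, if there is one. The objectives become $\mathrm{MOV}(S)=\mu_0-\mathbb E[\mu_X(S)]$ and $\mathrm{GAIN}(S)=\mathrm{MOV}(S)-\mathrm{MOV}(\emptyset)$. Let
$$\rho^-=\frac{e-1}{e+1}=\frac q{2-q}=\tanh\frac12 .$$

Define $g_c(S)=F_X(c,S)-F_X(c,\emptyset)$, and define $d_c$ as in Lemma 1. The same proof shows that these form a scenario. The decrease in the margin due to the links is
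$$\varphi^-(S)=\sum_cg_c(S)+\max_c\bigl(g_c(S)-d_c\bigr),$$
which also satisfies (1). We keep constraints (3) and (4), and replace $\Lambda_j$ by
$$\Lambda_j^-=\sum_c\sum_{\ell=1}^Kz_{c\ell}+\sum_{t=1}^K\min\Bigl\{1,\sum_cz_{c,t+d_c}\Bigr\}.$$
This function is concave and piecewise linear, and it equals $\varphi_j^-(S)$ at the integral solution given by $S$.

**Lemma 7.** *At an $\eta$-good point, $\mathbb E[\varphi_j^-(\mathcal P(x))]\ge\rho^-\Lambda_j^--mK^2\eta$.*

**Proof.** Let $\bar u_c=\sum_\ell u_{c\ell}$ and $h=\max_c(\bar u_c-d_c)$. Some $d_c$ is zero, so $h\ge0$. By Lemma 3 with $\tau=K$ and the convexity of the maximum,
$$\mathbb E[\varphi_j^-(\mathcal P(x))]\ge\sum_c\bar u_c+h-mK^2\eta . \tag{9}$$

For real $t>0$, define the step functions $z_c(t)=z_{c,\lceil t\rceil}$ and $u_c(t)=u_{c,\lceil t\rceil}$. The second sum in $\Lambda_j^-$ is
$$\int_0^\infty\min\Bigl\{1,\sum_cz_c(t+d_c)\Bigr\}dt\le h+\sum_c\int_{h+d_c}^\infty z_c\le h+\sum_c\int_{\bar u_c}^\infty z_c .$$
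The function $z_c$ is nonincreasing, while $u_c$ takes values in $[0,1]$ and has integral $\bar u_c$. Moving all the mass of $u_c$ to $(0,\bar u_c]$ shows that $\int_0^\infty u_cz_c\le\int_0^{\bar u_c}z_c$. Consequently,
$$\Lambda_j^-\le h+\sum_c\int_0^\infty z_c\,(2-u_c).$$
For $z\in[0,1]$ and $u=1-e^{-z}$, concavity gives $u/(2-u)=\tanh(z/2)\ge\rho^-z$. Hence $\rho^-\Lambda_j^-\le h+\sum_c\bar u_c$, and (9) completes the proof. □

**Theorem 6.** *In destructive control, GAIN and MOV are $\rho^-$-approximable. For every fixed $m\ge3$ and nonconstant scoring rule, they are $\rho^-$-hard, even if all probabilities are zero or one. Both statements also hold for seed selection.*

**Proof.** Lemma 2, Lemma 5, and the proof of Theorem 3 apply to $\varphi^-$ and $\Lambda^-$, with Lemma 7 in place of Theorem 2. This gives the algorithm, both for links and for seeds.

For hardness, we use the setup of Section 7, except that neutral voters now rank $c_*$ last. Take $q'$ rational, and let $M=|U|$ and $D=\lfloor q'M\rfloor$. For each element, create a voter who ranks $c_*$ in position $b$ and $c_2$ in position $b+1$. Add an edge of probability one to this voter from every set node whose set contains the element. By Lemma 6, give $c_1$ a lead of $\Delta D$ over $c_2$.

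The target loses $\Delta\beta M$ points, all of them to $c_2$. Therefore
$$\mathrm{GAIN}(S)=\mathrm{MOV}(S)=\Delta\bigl(\beta M+(\beta M-D)^+\bigr).$$
In the first case of Theorem 1, $\mathrm{OPT}\ge\Delta(2-q')M\ge1$. In the second, the integer $\beta M$ is at most $D$, so $\mathrm{OPT}\le\Delta q'M$. The ratio tends to $\rho^-$ as $q'\to q$.

For seed selection, use the same graph with no initial seed and budget $k$. Seeding a node other than a set node activates only that node, and changes the margin by at most $2\alpha_1$. The bound in the second case thus grows by at most $2\alpha_1k$. This is an arbitrarily small fraction of $M$ once every element has been replicated a large constant multiple of $k$ times. □

## 9. Conclusions

We determined the approximation threshold of the expected margin gained by recommending links, for all nonconstant scoring rules with integer scores in unary, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In constructive control, the third and the fourth candidate each lower the threshold, and further candidates do not. In destructive control, the threshold is $(e-1)/(e+1)$ from three candidates on, for both link recommendation and seed selection.

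Two questions remain open. For constructive MOV with $m\ge3$, which includes the effect of the seeds without new links, we have only shown that the threshold lies between $\rho_m$ and $0.591$. Moreover, the running time of our algorithm is a large polynomial whose degree depends on $\epsilon$, so the algorithm is of theoretical interest. It would be useful to approach the same ratios at a cost close to that of the greedy algorithm.

## References

1. Corò, F.; D'Angelo, G.; Velaj, Y. Recommending Links to Control Elections via Social Influence. *Algorithms* **2019**, *12*, 207.
2. Wilder, B.; Vorobeychik, Y. Controlling Elections through Social Influence. In Proceedings of AAMAS 2018; pp. 265–273.
3. Corò, F.; Cruciani, E.; D'Angelo, G.; Ponziani, S. Exploiting Social Influence to Control Elections Based on Scoring Rules. In Proceedings of IJCAI 2019; pp. 201–207.
4. Abouei Mehrizi, M.; Corò, F.; Cruciani, E.; D'Angelo, G. Election Control through Social Influence with Unknown Preferences. arXiv:1905.04694.
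5. D'Angelo, G.; Severini, L.; Velaj, Y. Recommending links through influence maximization. *Theor. Comput. Sci.* **2019**, *764*, 30–41.
6. Castiglioni, M.; Ferraioli, D.; Gatti, N.; Landriani, G. Election Manipulation on Social Networks: Seeding, Edge Removal, Edge Addition. *J. Artif. Intell. Res.* **2021**, *71*, 1049–1090.
7. Wolsey, L.A. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **1982**, *2*, 385–393.
8. Balas, E. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **1998**, *89*, 3–44.
9. Calinescu, G.; Chekuri, C.; Pál, M.; Vondrák, J. Maximizing a Submodular Set Function Subject to a Matroid Constraint. In Proceedings of IPCO 2007; pp. 182–196.
10. Gupta, A.; Levin, R. The Online Submodular Cover Problem. In Proceedings of SODA 2020; revised version arXiv:2510.08883.
11. Kempe, D.; Kleinberg, J.; Tardos, É. Maximizing the Spread of Influence through a Social Network. *Theory Comput.* **2015**, *11*, 105–147.
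12. Harris, T.E. A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Philos. Soc.* **1960**, *56*, 13–20.
13. Kozlov, M.K.; Tarasov, S.P.; Khachiyan, L.G. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* **1980**, *20*, 223–228.
14. Feige, U. A threshold of ln n for approximating set cover. *J. ACM* **1998**, *45*, 634–652.
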